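# Bounding the Mistakes of Regularized Passive-Aggressive Learning: A Midpoint Proof

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The activity-switch predictor of Shen et al. is trained by a regularized Passive-Aggressive algorithm, which starts from zero and changes its weights only after a mistake. For examples of bounded length, their main theorem bounds the number of mistakes in terms of the norm and squared hinge loss of any sufficiently short comparison vector. The published proof solves for the update, divides it into an additive step and a shrinking step, and estimates each separately. This paper gives a shorter proof that treats the update as a whole. It takes the inner product of the optimality condition with the vector from the midpoint of the old and new weights to the comparison vector. The result is the full theorem, with slightly better constants. We also show that, when the regularization is positive and ties count as mistakes, the new bound is asymptotically attained in two dimensions.

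**Author Keywords**

Online learning, mistake bounds, Passive-Aggressive algorithms, regularization

## INTRODUCTION

The Passive-Aggressive (PA) algorithms of Crammer et al. [2] train a linear classifier by solving a small optimization problem at each update. The problem balances fitting the current example against staying near the current weights. To detect activity switches in the TaskTracer system, Shen et al. [6] added a penalty on the size of the weights and proved a mistake bound for the resulting algorithm. Shen and Dietterich [5] study a wider family of regularized large-margin updates.

The proof in [6] is the simplest earlier proof of this bound that we know of. Like the analysis in [2], it tracks the squared distance from the weights to a comparison vector. It has four stages:

1. Maximize the Lagrangian dual to obtain the step size in closed form.
2. Introduce an intermediate, unshrunk weight vector, and split the change in squared distance into two parts.
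3. Bound the additive part by subtracting a suitably weighted square and substituting the closed form.
4. Bound the shrinking part by minimizing a second quadratic over the intermediate vector.

A similar split appears in the analysis of the Forgetron [3]. Related bounds are known for margin Perceptrons with shrinking on separable data [4] and for mistake-driven regularized dual averaging [8], but these concern different update rules.

The split raises two questions:

- **Simplicity**: The algorithm is defined by a single minimization. Can its progress be read directly from the optimality condition?
- **Tightness**: Each of the two parts is bounded by its own worst case. Is anything lost by doing so?

This paper answers both questions affirmatively. From [2, 6] we keep the squared distance as the measure of progress, and the use of a square to absorb the loss of the comparison vector. The new step is to test the optimality condition at the midpoint of the old and new weights. That device is borrowed from numerical analysis, where it gives the standard energy estimate for the Crank–Nicolson scheme [7]. The only outside result we use is the Lagrange multiplier rule.

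## THE ONLINE LEARNING ALGORITHM

### Examples and Updates

Fix $C>0$ and $\alpha\ge 0$. Learning proceeds in rounds $t=0,\dots,T$, starting from $\Lambda_0=\mathbf{0}\in\mathbb{R}^n$. Round $t$ supplies a vector $\mathbf{Z}_t\in\mathbb{R}^n$ with Euclidean norm $\|\mathbf{Z}_t\|\le R$, which may depend in any way on the past.

In [6], $\mathbf{Z}_t$ is the feature vector of the correct answer minus that of the best-scoring incorrect answer. A prediction mistake therefore implies

$$\Lambda_t\cdot\mathbf{Z}_t\le 0,$$

and this is all that we need to know about mistakes. Let $I$ be the set of rounds with a mistake, and let $m=|I|$. For $t\notin I$, the algorithm sets $\Lambda_{t+1}=\Lambda_t$. For $t\in I$, it computes

$$(\Lambda_{t+1},\xi_t)=\arg\min_{\Lambda,\,\xi}\ \frac12\|\Lambda-\Lambda_t\|^2+C\xi^2+\frac{\alpha}{2}\|\Lambda\|^2
\quad\text{subject to}\quad \Lambda\cdot\mathbf{Z}_t\ge 1-\xi. \tag{1}$$

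This minimizes a positive definite quadratic over a closed half-space, so it has exactly one solution.

### The Mistake Bound

For a comparison vector $\mathbf{u}\in\mathbb{R}^n$, write

$$\ell_t^*=\max\{0,\,1-\mathbf{u}\cdot\mathbf{Z}_t\},\qquad D=R^2+\frac{1+\alpha}{2C}.$$

**THEOREM 1.** *Let $C>0$, $\alpha\ge0$, and $\|\mathbf{Z}_t\|\le R$ for all $t$. For every $\mathbf{u}\in\mathbb{R}^n$, the number of mistakes of the algorithm above satisfies*

$$m\left(\frac1D-\frac{\alpha}{2+2\alpha}\|\mathbf{u}\|^2\right)\le\frac{2+\alpha}{2+2\alpha}\|\mathbf{u}\|^2+\frac{2C}{1+\alpha}\sum_{t\in I}(\ell_t^*)^2. \tag{2}$$

*In particular, if $h=\dfrac{1-\alpha^2}{D}-\dfrac{\alpha}{2+\alpha}\|\mathbf{u}\|^2>0$, then*

$$m\le\frac1h\|\mathbf{u}\|^2+\frac{2C}{h(1+\alpha)}\sum_{t=0}^{T}(\ell_t^*)^2. \tag{3}$$

The second assertion is Theorem 1 of [6]. The assumption $\alpha<1$ made there already follows from $h>0$.

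The Appendix contains the complete proof. Its idea is that the optimality condition of (1) expresses a multiple of $\mathbf{Z}_t$ as a combination of the *difference* $\Lambda_{t+1}-\Lambda_t$ and the *sum* $\Lambda_{t+1}+\Lambda_t$. We take the inner product of this equation with

$$\mathbf{v}=2\mathbf{u}-\Lambda_t-\Lambda_{t+1},$$

which is twice the vector from the midpoint to $\mathbf{u}$. The difference gives exactly the decrease in squared distance to $\mathbf{u}$. The sum gives at most $\|\mathbf{u}\|^2$. On the other side, $\mathbf{Z}_t\cdot\mathbf{v}$ consists of three margins, each of which we already control. No intermediate vector or formula for the step size is needed.

### Tightness

For small $\alpha$, the numerical gain of (2) over (3) is small. The next result shows that the part of (2) that grows with the number of rounds cannot be improved in general. It plays no role in the proof of Theorem 1.

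**PROPOSITION 1.** *Let $\alpha,C,R>0$, and count ties $\Lambda_t\cdot\mathbf{Z}_t=0$ as mistakes. There are vectors $\mathbf{Z}_0,\mathbf{Z}_1,\ldots\in\mathbb{R}^2$ of length $R$ and a vector $\mathbf{u}\in\mathbb{R}^2$ for which the ratio of the two sides of (2) tends to $1$ as $T\to\infty$.*

In the example, which is given in the Appendix, the weights approach an oscillation between two points whose sum is $\mathbf{u}$.

## CONCLUSION

This paper has given a direct proof of the mistake bound for the regularized PA algorithm of [6]. Once the Lagrange multiplier is bounded from below, each update requires one inner product, estimated in two ways. This replaces the dual calculation and the separate analyses of the additive and shrinking steps. It also removes the factor $1-\alpha^2$ from the bound and lowers the coefficient $\alpha/(2+\alpha)$ to $\alpha/(2+2\alpha)$.

## APPENDIX

We use the Lagrange multiplier rule in the following form [1, Chapter 5]. If $x$ minimizes a differentiable convex function $f$ subject to one linear constraint $a\cdot x\ge b$, then $\nabla f(x)=\tau a$ for some $\tau\ge0$, and $a\cdot x=b$ if $\tau>0$.

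### Proof of Theorem 1

PROOF. Let $\Delta_t=\|\mathbf{u}-\Lambda_t\|^2-\|\mathbf{u}-\Lambda_{t+1}\|^2$. Fix $t\in I$, and abbreviate $\Lambda_t,\Lambda_{t+1},\mathbf{Z}_t,\xi_t,\ell_t^*$ to $\mathbf{w},\mathbf{w}',\mathbf{z},\xi,\ell$. The multiplier rule for (1) gives $\tau\ge0$ with

$$\tau\mathbf{z}=(1+\alpha)\mathbf{w}'-\mathbf{w},\qquad \tau=2C\xi. \tag{4}$$

Since $\mathbf{w}'\cdot\mathbf{z}\ge1-\xi$ and $\mathbf{w}\cdot\mathbf{z}\le0$,

$$\tau R^2\ge\tau\mathbf{z}\cdot\mathbf{z}\ge(1+\alpha)\Bigl(1-\frac{\tau}{2C}\Bigr),\qquad\text{so}\qquad\tau\ge\frac{1+\alpha}{D}. \tag{5}$$

In particular $\tau>0$, and hence $\mathbf{w}'\cdot\mathbf{z}=1-\xi$.

Put $\mathbf{v}=2\mathbf{u}-\mathbf{w}-\mathbf{w}'$. Then $\mathbf{z}\cdot\mathbf{v}\ge2(1-\ell)-(1-\xi)=1+\xi-2\ell$. Using $\tau=2C\xi$ and $(\xi-\ell)^2\ge0$, we obtain

$$\tau\mathbf{z}\cdot\mathbf{v}\ \ge\ \tau+2C(\xi^2-2\xi\ell)\ \ge\ \frac{1+\alpha}{D}-2C\ell^2. \tag{6}$$

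On the other hand, (4) writes the same quantity as two differences of squares:

$$\tau\mathbf{z}\cdot\mathbf{v}
=\Bigl(1+\frac\alpha2\Bigr)\underbrace{(\mathbf{w}'-\mathbf{w})\cdot\mathbf{v}}_{\|\mathbf{u}-\mathbf{w}\|^2-\|\mathbf{u}-\mathbf{w}'\|^2}
+\frac\alpha2\underbrace{(\mathbf{w}'+\mathbf{w})\cdot\mathbf{v}}_{\|\mathbf{u}\|^2-\|\mathbf{u}-\mathbf{w}-\mathbf{w}'\|^2}
\ \le\ \Bigl(1+\frac\alpha2\Bigr)\Delta_t+\frac\alpha2\|\mathbf{u}\|^2. \tag{7}$$

The weights start at zero and change only on $I$, so $\sum_{t\in I}\Delta_t$ telescopes to at most $\|\mathbf{u}\|^2$. Summing (6) and (7) over $I$ gives

$$m\Bigl(\frac{1+\alpha}{D}-\frac\alpha2\|\mathbf{u}\|^2\Bigr)\le\Bigl(1+\frac\alpha2\Bigr)\|\mathbf{u}\|^2+2C\sum_{t\in I}(\ell_t^*)^2.$$

Dividing by $1+\alpha$ yields (2). Because $1-\alpha^2\le1$ and $2+\alpha\le2+2\alpha$, the left side of (2) is at least $mh$, and the right side is at most $\|\mathbf{u}\|^2+\frac{2C}{1+\alpha}\sum_{t=0}^T(\ell_t^*)^2$. This proves (3). □

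### Proof of Proposition 1

PROOF. Let $\mathbf{Z}_0$ be any vector of length $R$. For $t\ge1$, obtain $\mathbf{Z}_t$ by rotating $R\Lambda_t/\|\Lambda_t\|$ through the angle $(-1)^t\pi/2$. Every round is then a tie, and (5) holds with equality. Thus $\tau=(1+\alpha)/D$ and $\xi=\tau/(2C)>0$ are the same in all rounds. By (4) and orthogonality,

$$(1+\alpha)^2\|\Lambda_{t+1}\|^2=\|\Lambda_t\|^2+\tau^2R^2.$$

Hence $\|\Lambda_t\|^2=\tau^2R^2\sum_{j=1}^t(1+\alpha)^{-2j}$. This is positive for $t\ge1$, as the construction requires, and it increases to a finite limit.

In round $t\ge1$, the weights turn through the angle $(-1)^t\phi_t$, where $\phi_t=\arctan(\tau R/\|\Lambda_t\|)$ is positive and decreasing. Over two consecutive rounds they turn through $\pm(\phi_t-\phi_{t+1})$, and these angles are absolutely summable. Therefore $\Lambda_{2k}$ and $\Lambda_{2k+1}$ both converge. Let $\mathbf{u}$ be the sum of their limits.

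We now have $\mathbf{u}-\Lambda_t-\Lambda_{t+1}\to\mathbf{0}$. Since $(\Lambda_t+\Lambda_{t+1})\cdot\mathbf{Z}_t=1-\xi$, it follows that $\mathbf{u}\cdot\mathbf{Z}_t\to1-\xi$ and $\ell_t^*\to\xi$. The gap in each inequality of (6) and (7) therefore tends to zero. The term $\|\mathbf{u}-\Lambda_{T+1}\|^2$ dropped in the telescoping sum is bounded. So the two sides of (2) differ by $o(T)$, while the right side is asymptotic to $2C\xi^2T/(1+\alpha)$. Their ratio tends to $1$. □
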